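# Stress Tests, Scenario Pools and Lotteries in Robust Project Capacity Planning with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conejo, Hall, Long and Zhang reserve outsourced capacity for a project by testing each plan against its own worst case distribution, using scenario generation. We ask how much is lost if one distribution, or one pool of scenarios, must serve all plans, and how much is gained by drawing the plan at random. We study their model with customized capacity only, no fast tracking, unrestricted crashing of reserved tasks, linear costs, nonnegative factor loadings, and marginal information. Performance is measured by worst case expected cost, which determines the attainable cost targets.

With $L$ positive loadings, one explicit distribution is within a factor $5L^{1/3}$ of the worst case for every plan, whereas independence can lose $\Omega(\sqrt{L/\ln L})$. The exponent $1/3$ is optimal. In series-parallel projects with assignment constraints on reservations, a lottery can beat the optimal plan by a factor $\Omega((L/\ln L)^{1/3})$, and every pool of $T$ scenarios can underestimate the optimum by a factor $\Omega((L/\ln(LT))^{1/3})$. For free crashing, the second bound is tight up to a logarithmic factor once $T$ is at least twice $L$ times the support size. When each task has its own factor and reservation constraints are arbitrary, the best guarantee for one distribution and the largest gain from a lottery are both $\Theta(\sqrt\omega)$ at width $\omega$, and both exactly $D/(1-e^{-D})$ at depth $D$.

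*Key words:* project management, capacity reservation, distributionally robust optimization, price of correlations, randomized decisions, lower bounds

## 1. Introduction

A company that expedites tasks with outside resources must often contract for them before it knows which tasks will be late. It may know how often each source of delay occurs, but it rarely knows how these sources interact. Conejo et al. (2021) model this problem by distributionally robust optimization. Task durations are affine in a set of risk factors, and the company minimizes an underperformance riskiness index (URI) relative to a cost target. Their Algorithm CCG, which builds on Zeng and Zhao (2013), adds one scenario at a time to a relaxed problem. They prove finite convergence and report good computational performance.

A central difficulty is that the worst distribution changes with the plan. In their robustness study, Conejo et al. compare two plans, and they compute a separate worst case distribution for each. This suggests three ways to improve on their approach. First, one distribution might be nearly worst for all plans, so that an ordinary stochastic program would suffice. Second, a small pool of well chosen scenarios might make the relaxed problem nearly exact. Third, the company might profit from the dependence on the plan by randomizing. We bound how far each of these improvements can go.

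For a fixed project with given marginal distributions, the worst case expected makespan is characterized by Meilijson and Nádas (1979). A worst case distribution that does not depend on the decision exists when the cost is supermodular (Agrawal et al. 2010, Long et al. 2024), but the makespan is not supermodular. The closest earlier work is that of Agrawal et al. (2010, 2012), who bound the loss from replacing the worst case by the *independent* distribution. One of their examples amounts to a set of parallel chains, on which this loss is about the square root of the number of tasks. We allow *any* replacement distribution. The square root then improves to a cube root, and the lower bounds must defeat every candidate.

Aigner et al. (2025) give guarantees for scenario reduction in distributionally robust optimization. Their guarantees depend on ratios between coordinates of strictly positive scenarios, while ours do not depend on the magnitudes of delays. Qi and Yang (2026) show that few dual extreme points preserve the optimal value when the first stage is convex. Here the first stage is binary. Delage et al. (2019) show that randomization can help under ambiguity, and Delage and Saif (2022) bound its value in mixed integer problems using convex relaxations. We are not aware of earlier tight bounds on any of these three quantities for project networks.

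Under the assumptions of Section 2, we obtain the following results.

1. We construct one distribution that approximates the worst case expected cost of every plan within $5L^{1/3}$, where $L$ is the number of positive loadings. The same factor bounds the gain from a lottery.
2. We show that both bounds are tight up to $O((\ln L)^{1/3})$, using assignment constraints on reservations.
3. For free crashing, we determine the accuracy attainable with $T$ scenarios up to a logarithmic factor. The lower bound holds however the scenarios are selected, so it applies to Algorithm CCG.
4. When each task has its own factor, we find the optimal order of the guarantee in terms of width, and its exact value in terms of depth.

Section 2 describes the model. Section 3 gives the upper bounds, and Section 4 gives the examples that limit them. Section 5 discusses implications and open questions. Proofs follow the references.

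## 2. Model

Section 2.1 defines the cost of a plan. Section 2.2 defines the information set and the quantities to be compared.

### 2.1. Problem description

Write $[N]=\{1,\dots,N\}$. The tasks $n\in[N]$ are partially ordered by precedence. A *chain* is a set of pairwise comparable tasks. The *depth* $D$ is the largest size of a chain, and the *width* $\omega$ is the largest number of pairwise incomparable tasks. For $v\in\mathbb R_+^N$, the makespan $\operatorname{mk}(v)$ is the largest sum of $v_n$ over a chain.

Durations depend on nonnegative factors $\delta_1,\dots,\delta_K$ through
$$z_n=z_n^0+\sum_{k=1}^K z_n^k\delta_k,\qquad z_n^0,\dots,z_n^K\ge0 .$$
Let $L\ge1$ be the number of positive loadings $z_n^k$ with $k\ge1$. Unused factors are discarded, so $K\le L$. The factors are *private* if $z_n=z_n^0+\delta_n$ for all $n$, in which case $L=N$.

A *plan* is a vector $y$ in a given nonempty set $\Lambda\subseteq\{0,1\}^N$. If $y_n=1$, capacity for task $n$ is reserved at price $r_n\ge0$. The task can then be crashed at unit cost $g_n\ge0$ after durations are observed. If $y_n=0$, the task is *exposed*. The total cost is
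$$h(y,\delta)=r^Ty+\min\{g^Tw+\operatorname{mk}(z-w):\ 0\le w_n\le y_nz_n,\ n\in[N]\}.\tag{1}$$

This is the model of Conejo et al. with a dummy start task, no fast tracking, no need for general capacity, redundant crashing limits, and linear costs. Since precedence is transitive, crashing a duration below zero would not help. They allow any linear constraints in $\Lambda$, and every subset of $\{0,1\}^N$ has such a description.

### 2.2. Uncertainties and risk

Factor $k$ has a reference distribution $F_k$ on a finite set $\Delta_k\subset[0,\infty)$ that contains $0$. Let $V=\max_k|\Delta_k|$. A *scenario* is a point of $\prod_k\Delta_k$. The information set consists of the distributions on scenarios that satisfy marginal tail bounds:
$$\mathcal P=\{\mathbb P:\ \mathbb P(\delta_k>t)\le F_k((t,\infty))\text{ for all }k,t\}.$$

Let $q_k:(0,1]\to\Delta_k$ be nonincreasing and such that $q_k(U)$ has distribution $F_k$ for uniform $U$. Every member of $\mathcal P$ can be realized with $\delta_k\le q_k(U_k)$, for some possibly dependent uniform variables $U_k$. The cost is nondecreasing in $\delta$. Hence
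$$W(y)=\max_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[h(y,\delta)]$$
is also the worst case over distributions whose marginals are exactly $F_k$.

**Definition 1.** A distribution $\mathbb Q\in\mathcal P$ is a *$\kappa$-stress test* if $W(y)\le\kappa\,\mathbb E_{\mathbb Q}[h(y,\delta)]$ for all $y\in\Lambda$.

**Definition 2.** A *lottery* is a distribution $\lambda$ on $\Lambda$, sampled independently of the factors. A *pool* is a set $\mathcal Z$ of scenarios. Let $W_{\mathcal Z}(y)$ be the supremum of $\mathbb E_{\mathbb P}[h(y,\delta)]$ over the members of $\mathcal P$ supported on $\mathcal Z$, with $\sup\emptyset=-\infty$. Define
$$\tau^*=\min_{y\in\Lambda}W(y),\qquad \tau^{\rm mix}=\min_\lambda\max_{\mathbb P\in\mathcal P}\mathbb E_{\lambda\times\mathbb P}[h],\qquad \tau_{\mathcal Z}=\min_{y\in\Lambda}W_{\mathcal Z}(y).$$

For a target $\tau$, the URI is
$$\inf\{\alpha>0:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[u((h-\tau)/\alpha)]\le0\},$$
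where $u$ is convex and nondecreasing with $u(0)=0$ and $u'(0)=1$. By linear programming duality, the relaxed problem (R) of Algorithm CCG restricts this supremum to distributions on the current pool. The next result explains the three thresholds.

**Proposition 1.**

*(a) The minimum URI is finite if $\tau>\tau^*$ and infinite if $\tau<\tau^*$. The same holds for lotteries with threshold $\tau^{\rm mix}$, and for problem (R) with threshold $\tau_{\mathcal Z}$.*

*(b) If $\mathbb Q$ is a $\kappa$-stress test, then $\tau^*\le\kappa\tau^{\rm mix}$. Moreover, every plan $y$ that minimizes expected cost under $\mathbb Q$ has $W(y)\le\kappa\tau^*$.*

Thus a good stress test limits the gain from lotteries, and a good lottery rules out all good stress tests.

## 3. Solution Procedures

We begin with the structure of the second stage cost. For a fixed plan, let $\gamma_n=\min\{g_n,1\}$ if $y_n=1$, and $\gamma_n=1$ otherwise. For $v\ge0$, define
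$$\|v\|=\min_{0\le w\le v}\{\gamma^Tw+\operatorname{mk}(v-w)\},\qquad G_v(t)=\sum_n\gamma_n\mathbf 1[v_n>t].$$

**Lemma 1.** *We have $h(y,\delta)=r^Ty+\|z\|$. The function $\|\cdot\|$ is nondecreasing, subadditive and positively homogeneous. It satisfies $\|v\|\le\gamma^Tv$, with equality if $v$ is supported on a chain. If every chain in the support of $v$ has at most $\ell$ tasks, then*
$$\int_0^\infty\min\{1,G_v(t)\}\,dt\ \le\ \|v\|\ \le\ \int_0^\infty\min\{\ell,G_v(t)\}\,dt.\tag{2}$$

Next, split each task $n$ into consecutive *pieces*, all with rate $\gamma_n$. One piece has constant duration $z_n^0$, and there is one random piece for each positive loading. This does not change the cost. Write the vector of piece durations as $z=z^0+Z\delta$. Each of the $L$ random pieces depends on one factor.

Fix an integer $s\in[L]$ and let $a=(L/s)^{1/3}$. Repeatedly remove a chain of more than $as$ random pieces, until none remains. This gives at most $L/(as)=a^2$ *long chains*. Let $S$ be the set of remaining random pieces, and let $v_S$ denote $v$ with the entries outside $S$ set to zero. A similar division into long chains and a shallow remainder is used for graph shortcuts by Kogan and Parter (2022).

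Let $m_k$ be the number of long chains on which factor $k$ appears, and set
$$\epsilon_k=\min\{m_k/a^2,\ 1/a\},\qquad\text{so that}\qquad\sum_k\epsilon_k\le L/a^2=as.\tag{3}$$
We define two distributions. In these and later definitions, unspecified factors are zero, and unassigned probability goes to the zero scenario.

- Under $\mathbb Q_1$, with probability $1/a$, all factors simultaneously take the values $q_k(1/a)$.
- Under $\mathbb Q_2$, at most one long chain is selected, each with probability $1/a^2$. Every factor $k$ that appears on it and has $\epsilon_k<1/a$ takes the value $q_k(\epsilon_k)$.

These two distributions account for all of the cost except that due to very rare delays and to the set $S$.

**Lemma 2.** *Both $\mathbb Q_1$ and $\mathbb Q_2$ belong to $\mathcal P$. Let $U_1,\dots,U_K$ be uniform with any dependence, and let $\delta_k=q_k(U_k)$ and $\delta'_k=\delta_k\mathbf 1[U_k\le\epsilon_k]$. For every plan,*
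$$\mathbb E\|z\|\le a\,\mathbb E_{\mathbb Q_1}\|z\|+a\,\mathbb E_{\mathbb Q_2}\|z\|+\mathbb E\|Z\delta'\|+\mathbb E\|(Z\delta)_S\|.\tag{4}$$

The stress test adds one distribution for each of the last two terms.

**Algorithm ST**

1. Set $s=1$. Compute the long chains, the numbers $\epsilon_k$, and $\mathbb Q_1,\mathbb Q_2$.
2. Let $\mathbb Q_3$ select at most one factor, choosing $k$ with probability $\epsilon_k/a$. That factor takes the value $q_k(\epsilon_kU)$, where $U$ is uniform.
3. Let $\mathbb Q_4$ be the independent distribution with marginals $F_k$.
4. Output $\mathbb Q=(\mathbb Q_1+\mathbb Q_2+\mathbb Q_3+2\mathbb Q_4)/5$.

The output can be sampled in polynomial time. It does not depend on $r$, $g$ or $\Lambda$.

**Theorem 1.** *The following hold in the model of Section 2.*

*(a) Algorithm ST outputs a $5L^{1/3}$-stress test.*

*(b) With private factors, there is a $2\sqrt\omega$-stress test.*

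*(c) With private factors, the independent distribution is a $D/(1-e^{-D})$-stress test.*

With a pool, the probabilities may be chosen again for each plan. Large pools therefore give better guarantees.

**Theorem 2.** *Suppose also that $g=0$. For each $s\in[L]$, there is a pool $\mathcal Z$ of at most $2(LV)^s$ scenarios such that $W(y)\le6(L/s)^{1/3}W_{\mathcal Z}(y)$ for every plan $y$.*

For $2LV\le T\le e^L$, a pool of at most $T$ scenarios thus achieves the factor
$$O\big((L\ln(LV)/\ln T)^{1/3}\big).\tag{5}$$

**Remark 1.** Suppose the makespan penalty is zero at zero and piecewise linear, with slopes between $d_1>0$ and $d_Q$. Comparison with the linear penalty of slope $d_1$ shows that Theorems 1 and 2 hold with an extra factor $d_Q/d_1$. In the experiments of Conejo et al., this ratio is 3 and $g=0$.

## 4. Worst Case Study

Section 4.1 gives the lower bound in terms of $L$, and applies it to Algorithm CCG. Section 4.2 treats width and depth. Section 4.3 compares the results with standard benchmarks, and Section 4.4 examines which features of the examples matter.

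In every example, $r=g=z^0=0$ and all positive loadings equal 1. Each factor takes values in $\{0,1\}$ and is *delayed*, that is, equal to 1, with reference probability $1/b$ for an integer $b\ge2$. The cost is then the makespan of the exposed tasks. We write $|\delta|$ for the number of delayed factors.

### 4.1. Limits of Algorithm CCG

**Example 1.** There are $b$ parallel lanes, each with $M$ consecutive stages. Stage $t$ has $b$ providers, with risk factors $\delta_{t1},\dots,\delta_{tb}$. In lane $i$, this stage consists of $b$ parallel tasks $(i,t,j)$, $j\in[b]$, with durations $\delta_{tj}$. At each stage, reservations cover all but one task of each provider and all but one task of each lane:
$$\sum_i(1-y_{itj})=1\quad\text{for all }t,j,\qquad\sum_j(1-y_{itj})=1\quad\text{for all }i,t.$$
The network is series-parallel, and $N=L=b^2M$.

**Theorem 3.** *Let $b\ge2$ and $T\ge1$ be integers, and take $M=b\lceil\ln(bT)\rceil$ in Example 1. Then $\tau^*=M$, whereas $\tau^{\rm mix}\le3M/b$ and $\tau_{\mathcal Z}\le3M/b$ for every pool of at most $T$ scenarios. Both thresholds are therefore below $\tau^*$ by a factor of at least*
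$$\frac b3=\frac13\left(\frac{L}{\lceil\ln(bT)\rceil}\right)^{1/3}.$$

The case $T=1$ shows that Theorem 1(a) is tight up to $O((\ln L)^{1/3})$. General $T$ shows that (5) is tight up to $O((\ln(LV))^{1/3})$.

Consider any target with $3M/b<\tau<M$. By Proposition 1, every plan has infinite URI, while some lottery has finite URI. Also, problem (R) remains feasible throughout the first $T$ iterations of Algorithm CCG. During those iterations, the algorithm can neither return a plan nor detect that the target is unattainable.

For any fixed $0<\beta<1/3$, we can choose $T$ so that $\ln T=\Theta(L^{3\beta})$. Then $\exp(\Omega(L^{3\beta}))$ iterations still leave a gap of $\Omega(L^{1/3-\beta})$. No initialization or scenario selection rule avoids this gap.

### 4.2. Sensitivity to width and depth

Example 1 shares factors among tasks. The next two results use private factors, and match parts (b) and (c) of Theorem 1.

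**Theorem 4.** *For every $\omega\ge1$, there are a constant $c_\omega>0$ and arbitrarily large instances with private factors, width $\omega$ and suitable sets $\Lambda$, such that*
$$\tau^*\ge\frac{\sqrt\omega}{9}\,\tau^{\rm mix}>0\qquad\text{and}\qquad\tau^*\ge\frac{\sqrt\omega}{10}\,\tau_{\mathcal Z}$$
*for every pool of at most $e^{c_\omega N}$ scenarios.*

At fixed width, even this many scenarios improve on the guarantee of one distribution by at most a factor 20.

**Theorem 5.** *For every $D\ge1$ and $0<\eta<1$, there is an instance with private factors, depth $D$ and a suitable set $\Lambda$, such that $\tau^*=D$ and $\tau^{\rm mix}\le1-e^{-D}+3\eta$.*

Over instances with private factors and depth $D$, the supremum of $\tau^*/\tau^{\rm mix}$ is therefore exactly $D/(1-e^{-D})$. No distribution has a better guarantee in terms of depth alone than independence.

### 4.3. Comparison with benchmarks

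The usual replacements for a worst case distribution are independence and perfect positive dependence. Following Example 2 of Agrawal et al. (2010), take $b$ parallel chains of $M=b\lceil\ln b\rceil$ exposed tasks with private factors. The worst case expected makespan is $M$. Perfect positive dependence gives $M/b$. Independence gives at most $2M/b+\ln b\le3M/b$, by inequality (6) below. Both benchmarks thus lose at least $b/3$. Table 1 compares this with our results.

| Parameter | Worst loss of independence | Our guarantee | Lower bound for all distributions |
|---|---|---|---|
| Loadings $L$ | $\Omega(\sqrt{L/\ln L})$ | $5L^{1/3}$ | $\Omega((L/\ln L)^{1/3})$ |
| Width $\omega$, private factors | at least $\omega/3$ | $2\sqrt\omega$ | $\sqrt\omega/9$ |
| Depth $D$, private factors | $D/(1-e^{-D})$ | $D/(1-e^{-D})$ | $D/(1-e^{-D})$ |

**Table 1.** Worst case factors for stress tests.

### 4.4. Robustness

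Polynomial gains from lotteries persist under a single budget constraint. They also persist with private factors.

**Proposition 2.** *For every integer $b\ge2$, there are instances of each of the following types with $\tau^*\ge b/8$ and $\tau^{\rm mix}\le2\ln b+4$.*

*(a) There are no precedence constraints, $L=b^3$, and $\Lambda$ only limits the number of reservations.*

*(b) The factors are private, $N=b^7$, and $\Lambda$ is a list of $b^6$ plans.*

**Remark 2.** All our lower bounds also hold for the type of information set used in the experiments of Conejo et al. That set specifies supports, means, second moment bounds, and a bound on the absolute deviation of the standardized sum of all factors. With our marginals, it is a subset of $\mathcal P$, so $\tau^{\rm mix}$ and $\tau_{\mathcal Z}$ cannot increase. In each example, $b$ divides $K$, and we bound $W(y)$ from below by delaying one of $b$ disjoint sets of at most $K/b$ factors. Enlarge these sets to a partition into equal parts. The marginals become exact and the sum of the factors becomes constant, so the deviation constraint holds.

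**Remark 3.** In these examples, large gains from lotteries require some constraint on reservations. Suppose $\Lambda=\{0,1\}^N$ and $g=0$. Given a lottery, reserve every task that it reserves with probability at least $1/2$. Convexity of the makespan shows that the cost at most doubles, so $\tau^*\le2\tau^{\rm mix}$. The lower bounds for stress tests, and for pools that must approximate every plan, do extend to $\Lambda=\{0,1\}^N$, because enlarging $\Lambda$ only adds plans to be approximated.

## 5. Concluding Remarks

For the linear model studied here, a cube root of the number of loadings governs the accuracy of one stress test, the accuracy of a scenario pool under free crashing, and the gain from randomizing the plan.

These results offer three lessons for managers. First, a stress test should combine project-wide delays, delays along individual long chains, isolated rare delays and independent delays. Second, the relaxed problem of Algorithm CCG can make an unattainable target appear attainable for very many iterations. Third, when not every task can be protected, varying the exposed tasks at random can greatly lower the attainable target, provided that the delays do not depend on the draw.

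Several questions remain open. With private factors, we only locate the optimal factor in terms of $N$ between $\Omega(N^{1/7}/\ln N)$ and $5N^{1/3}$. Our upper bounds do not cover binding general capacity, fast tracking, penalties that vanish before a deadline, or joint dispersion constraints. Finally, we compare attainable targets, and we do not bound ratios between finite values of the URI.

## Proofs of Statements

We use two standard inequalities. If $X$ is a sum of independent $\{0,1\}$ variables, then $1+(e-1)p\le e^{2p}$ gives
$$\mathbb E[e^X]\le e^{2\mathbb EX}.\tag{6}$$
If $X$ is a sum of $m$ independent variables with values in $[0,c]$, then $\Pr(X>\mathbb EX+t)\le\exp(-2t^2/(mc^2))$ for $t>0$ (Hoeffding 1963).

### EC.1. Proof of Proposition 1

*Proof.* (a) Convexity gives $\alpha u(x/\alpha)\ge x$. Hence a worst case expected cost above $\tau$ makes every $\alpha$ infeasible. Also, $\alpha u(x/\alpha)\to x$ as $\alpha\to\infty$, and $h$ takes finitely many values. Hence a worst case expected cost below $\tau$ makes every sufficiently large $\alpha$ feasible. This argument applies to plans, lotteries and pools alike.

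(b) Every lottery satisfies $\mathbb E_{\lambda\times\mathbb Q}[h]\ge\mathbb E_\lambda[W(y)]/\kappa\ge\tau^*/\kappa$, and $\mathbb Q\in\mathcal P$. If $y$ minimizes expected cost under $\mathbb Q$ and $y^*$ minimizes $W$, then
$$W(y)\le\kappa\mathbb E_{\mathbb Q}[h(y,\delta)]\le\kappa\mathbb E_{\mathbb Q}[h(y^*,\delta)]\le\kappa\tau^*.$$
Q.E.D.

### EC.2. Proof of Lemma 1

*Proof.* One unit of crashing shortens the makespan by at most one unit. Crashing at a rate of 1 or more therefore never helps, which gives the formula for $h$.

Homogeneity is immediate. Subadditivity follows by adding crashing vectors. If $v'\le v$ and $w$ is feasible for $v$, then $\min\{w,v'\}$ is feasible for $v'$ and costs no more, which proves monotonicity. Taking $w=v$ gives $\|v\|\le\gamma^Tv$. On a chain, every $w$ costs $\gamma^Tw+\sum_n(v_n-w_n)\ge\gamma^Tv$.

For the upper bound in (2), write $v=\int_0^\infty\mathbf 1[v>t]\,dt$. Each indicator vector costs at most $\ell$ without crashing, and $G_v(t)$ with full crashing. Now apply subadditivity and homogeneity.

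For the lower bound, take any feasible $w$ and let $t_0=\operatorname{mk}(v-w)$. Then $w_n\ge(v_n-t_0)^+$ for every $n$. The cost is thus at least
$$t_0+\int_{t_0}^\infty G_v(t)\,dt\ge\int_0^\infty\min\{1,G_v(t)\}\,dt.$$
Q.E.D.

### EC.3. Proof of Lemma 2

*Proof.* A variable that equals $q_k(p)$ with probability at most $p$, and is zero otherwise, satisfies the tail bounds for factor $k$. Under $\mathbb Q_1$, this applies with $p=1/a$. Under $\mathbb Q_2$, a factor with $\epsilon_k<1/a$ is selected with probability $m_k/a^2=\epsilon_k$. Hence both distributions belong to $\mathcal P$.

Let $\bar q=(q_k(1/a))_k$ and $\hat\delta_k=\delta_k\mathbf 1[\epsilon_k<U_k\le1/a]$. Then $\delta\le\bar q+\hat\delta+\delta'$. If $C$ is the union of the long chains, it follows that
$$z\le(z^0+Z\bar q)+(Z\hat\delta)_C+Z\delta'+(Z\delta)_S.$$
We apply $\|\cdot\|$ and bound the first two terms.

By the definition of $\mathbb Q_1$, we have $\|z^0+Z\bar q\|\le a\,\mathbb E_{\mathbb Q_1}\|z\|$.

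Write the duration of a random piece $i$ as $c_i\delta_{k(i)}$, and let
$$\Sigma=\sum_{i\in C:\ \epsilon_{k(i)}<1/a}\gamma_ic_i\,q_{k(i)}(\epsilon_{k(i)}).$$
If $\epsilon_k=1/a$, then $\hat\delta_k=0$. If $0<\epsilon_k<1/a$, then $\mathbb E\hat\delta_k\le q_k(\epsilon_k)/a$. Factors with $\epsilon_k=0$ do not appear in $C$. Thus $\|v\|\le\gamma^Tv$ gives $\mathbb E\|(Z\hat\delta)_C\|\le\Sigma/a$. Monotonicity and the equality for chains in Lemma 1 give $\mathbb E_{\mathbb Q_2}\|z\|\ge\Sigma/a^2$. This proves (4). Q.E.D.

### EC.4. Proof of Theorem 1

*Proof.* Since $r^Ty\ge0$, it suffices to compare expectations of $\|z\|$. We may assume that the worst case has $\delta_k=q_k(U_k)$. Unsubscripted expectations refer to this worst case.

For nonnegative $X_k$, we have $1-\min\{1,\sum_kX_k\}\le\prod_k(1-\min\{1,X_k\})$. If each $X_k$ is a function of $\delta_k$, then
$$\mathbb E_{\mathbb Q_4}\min\Big\{1,\sum_kX_k\Big\}\ge1-e^{-\mu},\qquad\text{where }\mu=\sum_k\mathbb E\min\{1,X_k\}.\tag{7}$$
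The number $\mu$ depends only on the marginals.

(a) Here $s=1$ and $a=L^{1/3}$. By (3), $\mathbb Q_3$ is well defined. Its marginal tails are those of $\delta'$ divided by $a$, so it belongs to $\mathcal P$. Let $Z_k$ be column $k$ of $Z$. Subadditivity gives
$$\mathbb E\|Z\delta'\|\le\sum_k\|Z_k\|\int_0^{\epsilon_k}q_k(p)\,dp\le a\,\mathbb E_{\mathbb Q_3}\|z\|.$$

Let $v=(Z\delta)_S$, and fix $t\ge0$. Grouping pieces by their factor writes $G_v(t)=\sum_kX_k$ as in (7). Since $1-e^{-\mu}\ge\frac12\min\{1,\mu\}$,
$$\mathbb E\min\{a,G_v(t)\}\le a\min\{1,\mu\}\le2a\,\mathbb E_{\mathbb Q_4}\min\{1,G_v(t)\}.$$
Chains in $S$ have at most $a$ pieces. Integrating and using (2) gives $\mathbb E\|v\|\le2a\,\mathbb E_{\mathbb Q_4}\|z\|$. Substitution in (4) yields $\mathbb E\|z\|\le5a\,\mathbb E_{\mathbb Q}\|z\|$.

(b) Work with the original tasks, and set $a=\sqrt\omega$. By Dilworth (1950), the tasks can be partitioned into $\omega$ chains. Let $\mathbb Q_5$ select one chain uniformly and give its factors the values $q_n(U/\omega)$, with $U$ uniform. Then $\mathbb Q_5\in\mathcal P$. Because each $q_n$ is nonincreasing,
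$$\mathbb E_{\mathbb Q_5}\|z\|\ge\sum_n\gamma_n\int_0^{1/\omega}q_n(p)\,dp\ge\frac1a\sum_n\gamma_n\int_0^{1/a}q_n(p)\,dp.$$
Define $\mathbb Q_1$ with this value of $a$. The inequality $\delta_n\le q_n(1/a)+\delta_n\mathbf 1[U_n\le1/a]$ and Lemma 1 give
$$\mathbb E\|z\|\le a\,\mathbb E_{\mathbb Q_1}\|z\|+a\,\mathbb E_{\mathbb Q_5}\|z\|.$$
Hence $(\mathbb Q_1+\mathbb Q_5)/2$ is a $2a$-stress test.

(c) Apply (7) to $X_n=\gamma_n\mathbf 1[z_n>t]$, for which $\mu=\mathbb EG_z(t)$. The function $1-e^{-\mu}$ is concave and increasing, so
$$\mathbb E\min\{D,G_z(t)\}\le\min\{D,\mu\}\le\frac{D}{1-e^{-D}}(1-e^{-\mu}).$$
Integrate over $t$, and use (7) and both sides of (2). Q.E.D.

### EC.5. Proof of Theorem 2

*Proof.* The case $V=1$ is trivial. Otherwise, let $\mathcal Z$ contain the supports of $\mathbb Q_1$ and $\mathbb Q_2$, and all scenarios with at most $s$ nonzero factors. Its size is at most $(1+K(V-1))^s+L+1\le2(LV)^s$.

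Suppose that a random scenario $\xi$ has a distribution in $\mathcal P$ and has at most $as$ nonzero factors in expectation. We claim that some $\mathbb Q\in\mathcal P$ supported on $\mathcal Z$ satisfies
$$\mathbb E\|Z\xi\|\le(a+1)\,\mathbb E_{\mathbb Q}\|z\|.\tag{8}$$
Write each realization with $j$ nonzero factors as a sum of $\lceil j/s\rceil$ scenarios with disjoint supports of size at most $s$. Give each summand the probability of that realization divided by $a+1$. The total mass is at most $\mathbb E[j/s+1]/(a+1)\le1$, and we place the rest on zero. Each nonzero factor occurs in only one summand, so the tail bounds hold. Subadditivity gives (8).

By (3), the claim applies to $\delta'$. Since $g=0$, all rates $\gamma_i$ are 0 or 1, and $\|v\|$ is the largest sum of $\gamma_iv_i$ over a chain. For each realization of $\delta$, choose a chain in $S$ that attains $\|(Z\delta)_S\|$. Let $\delta''$ retain only the factors on that chain. Then $\delta''$ has at most $as$ nonzero factors, its distribution is in $\mathcal P$, and $\|(Z\delta)_S\|\le\|Z\delta''\|$. Hence the claim also applies to $\delta''$.

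Inequality (4) now gives $W(y)\le(4a+2)W_{\mathcal Z}(y)\le6aW_{\mathcal Z}(y)$. Q.E.D.

### EC.6. Proof of Theorem 3

*Proof.* A plan is a sequence of permutations $\pi_1,\dots,\pi_M$ of $[b]$, where task $(i,t,\pi_t(i))$ is exposed. Its cost is
$$h(y,\delta)=\max_{i\in[b]}\sum_{t=1}^M\delta_{t,\pi_t(i)}\le M.$$
Choose a lane uniformly, and delay the factors of its exposed tasks. Each factor is delayed with probability $1/b$, and the cost is always $M$. Thus $\tau^*=M$.

Now draw the permutations independently and uniformly. For a fixed scenario, each lane total is a sum of independent $\{0,1\}$ variables with mean $|\delta|/b$. By (6),
$$\mathbb E_y\exp\big(h(y,\delta)-2|\delta|/b\big)\le b.\tag{9}$$
Jensen's inequality gives $\mathbb E_yh(y,\delta)\le2|\delta|/b+\ln b$. Every $\mathbb P\in\mathcal P$ has $\mathbb E_{\mathbb P}|\delta|\le M$. Hence $\tau^{\rm mix}\le2M/b+\ln b\le3M/b$.

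Summing (9) over a pool of at most $T$ scenarios shows that some plan satisfies
$$h(y,\delta)\le2|\delta|/b+\ln(bT)\qquad\text{for all }\delta\in\mathcal Z.$$
For this plan, $W_{\mathcal Z}(y)\le2M/b+\ln(bT)\le3M/b$. Q.E.D.

### EC.7. Proof of Theorem 4

*Proof.* The idea is to expose tasks at a random scale, where any fixed delay pattern has nearly constant density. This use of a random scale is familiar from density prediction (Drucker 2013).

*Construction.* Let $b=\lceil\sqrt{3\omega}\rceil$, $B=b\omega$ and $J=(\omega B)^2$. A *block* has tasks $(t,x)\in[\omega]\times[B^J]$, ordered coordinatewise. Its width is $\omega$. At level $j\in\{0,\dots,J\}$, divide $[B^J]$ into $B^j$ equal intervals.

Draw a plan as follows. Choose $j$ uniformly from $\{0,\dots,J-1\}$, and choose an interval $I$ of level $j$ uniformly. Label its $B$ subintervals of level $j+1$ from left to right as $I_{it}$, in lexicographic order of $(i,t)\in[b]\times[\omega]$. Choose points $x_{it}\in I_{it}$ independently and uniformly, and expose the tasks $(t,x_{it})$. Let $\Lambda$ contain all plans that can arise.

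One exposed task $(t,x_{it})$ precedes another, $(t',x_{i't'})$, exactly when $i\le i'$ and $t\le t'$. In particular, the exposed tasks split into $b$ chains of size $\omega$. Delaying one of these chains uniformly shows that $W(y)\ge\omega$.

*Densities at a random scale.* Fix a scenario. Let $\rho_t(I)$ be the fraction of delayed tasks in $\{t\}\times I$. Along the nested intervals containing a uniform point, $\rho_t$ is a martingale with values in $[0,1]$. Its $J$ expected squared increments sum to at most 1. By the Cauchy–Schwarz inequality, its expected absolute increment at a uniform level is at most $J^{-1/2}$. Summing over all $B$ subintervals and all $t$ gives
$$\mathbb E\sum_{i,t}|\rho_t(I_{it})-\rho_t(I)|\le\omega BJ^{-1/2}=1.$$
Given $I$, the delays of the exposed tasks are independent, with means $\rho_t(I_{it})$. We can therefore couple them with conditionally independent indicators $\xi_{it}$ of means $\rho_t(I)$, so that the expected number of disagreements is at most 1.

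*The cost in one block.* Consider a chain of cells in $[b]\times[\omega]$ with $\xi_{it}=1$. At most $b-1$ of its steps leave $t$ unchanged. Its size is therefore at most $b-1+Y$, where $Y$ is the largest size of such a chain with distinct values of $t$.

Let $\mu=\sum_t\rho_t(I)$. There are at most $2^{b+\ell}$ nondecreasing sequences of length $\ell$ in $[b]$. Also,
$$\sum_{t_1<\dots<t_\ell}\rho_{t_1}(I)\cdots\rho_{t_\ell}(I)\le\mu^\ell/\ell!.$$
A union bound gives
$$\mathbb E[e^Y\mid I]\le\sum_{\ell\ge0}e^\ell2^{b+\ell}\mu^\ell/\ell!=2^be^{2e\mu}.$$
Thus $\mathbb E[Y\mid I]\le b+6\mu$. Since $\mathbb E\mu=|\delta|/B^J$, adding the disagreements yields
$$\mathbb E_yh(y,\delta)\le2b+6|\delta|/B^J.\tag{10}$$
Under any $\mathbb P\in\mathcal P$, the right side has expectation at most $2b+6\omega/b\le4\sqrt{3\omega}+2\le9\sqrt\omega$.

*Many blocks.* Place $H$ blocks in series, allow any combination of their plans, and draw these plans independently. The width remains $\omega$, and costs add. Hence $\tau^*\ge H\omega$ and $\tau^{\rm mix}\le9H\sqrt\omega$. Also $\tau^{\rm mix}>0$, since all factors may be delayed together with probability $1/b$.

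The cost of a block lies in $[0,3\omega]$. For a fixed scenario, Hoeffding's inequality and (10) show that
$$h(y,\delta)\le2bH+6|\delta|/B^J+H\sqrt\omega$$
fails with probability at most $\exp(-2H/(9\omega))$. If $|\mathcal Z|\le\exp(H/(5\omega))$, some plan satisfies this inequality throughout $\mathcal Z$. That plan has $W_{\mathcal Z}(y)\le10H\sqrt\omega$. Since $N=H\omega B^J$, we may take $c_\omega=1/(5\omega^2B^J)$. Q.E.D.

### EC.8. Proof of Theorem 5

*Proof.* We superimpose many systems of parallel chains without creating precedence between chains of the same system. To do so we use directions in convex position, an idea of Behrend (1946) that Hesse (2003) applies to directed graphs.

*Construction.* Let $f\ge b$ and $\sigma$ be positive integers, and let $\mathbb A=\mathbb Z_{D\sigma}\times\mathbb Z_{D\sigma^2}$. A *site* is a pair $(t,x)\in[D]\times\mathbb A$. Each site holds $f$ tasks, so $N=Df|\mathbb A|$. For $x\in\mathbb A$ and a direction $d\in[\sigma]$, the *line* $(x,d)$ visits the sites $(t,x+t(d,d^2))$, $t\in[D]$. There are $\sigma|\mathbb A|$ lines, and each site lies on exactly one line of each direction.

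Independently for each line and each of its sites, draw a uniform ordered list of $b$ distinct tasks from that site. For each $i\in[b]$, join the $i$th tasks of consecutive sites of the line by an arc. Precedence is the transitive closure of all arcs, so the depth is $D$. Each line defines a plan that exposes its $bD$ listed tasks. These plans form $\Lambda$.

*The $b$ chains of a plan are mutually incomparable.* Consider a directed path between two exposed tasks of a line with direction $d$. Suppose its $j<D$ arcs have directions $d_1,\dots,d_j$. Then $\sum_m(d_m,d_m^2)=j(d,d^2)$ in $\mathbb A$. All these coordinates are positive and smaller than their moduli, so the equality holds in the integers. It follows that $\sum_m(d_m-d)^2=0$. Every arc of the path therefore belongs to the given line, and the path stays within one of its chains.

The cost of the plan is thus $\max_iX_i$, where $X_i$ counts the delays on its $i$th chain. It depends only on the lists of that line. Delaying one chain uniformly gives $W(y)=D$, so $\tau^*=D$.

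*The cost of one line.* Fix a scenario and a line. Let $\rho_t$ be the fraction of delayed tasks at its $t$th site, and let $\mu=b\sum_t\rho_t$. First suppose that the lists are drawn with replacement. We have $\max_iX_i\le\mathbf 1[\sum_iX_i>0]+\sum_i\binom{X_i}2$. Hence
$$\mathbb E\max_iX_i\le1-\prod_t(1-\rho_t)^b+\frac{\mu^2}{2b}\le1-e^{-\mu}+\frac{\mu^2}b.$$
The second inequality replaces each of the $bD$ factors $1-\rho_t$ by $e^{-\rho_t}$, with an error of at most $\rho_t^2/2$ each. The expectation is also at most $D$. Since $\min\{D,\mu^2/b\}\le\mu\sqrt{D/b}$, it is at most
$$\psi(\mu)=1-e^{-\mu}+\mu\sqrt{D/b}.$$
Some list contains a repetition with probability at most $Db^2/f$. Drawing without replacement therefore adds at most $D^2b^2/f$ to this bound.

*All scenarios at once.* Choose
$$b=\lceil D^3/\eta^2\rceil,\qquad f=b\lceil D^2b/\eta\rceil,\qquad\sigma=\lceil D^3f/\eta^2\rceil.$$
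For a fixed scenario, the costs of the lines are independent and lie in $[0,D]$. Their average exceeds its expectation by more than $\eta$ with probability at most $\exp(-2\sigma|\mathbb A|\eta^2/D^2)\le e^{-2N}$. There are $2^N$ scenarios. Hence we can fix the lists so that, in every scenario, the average cost of the lines is at most their average of $\psi(\mu)$ plus $2\eta$.

Under any $\mathbb P\in\mathcal P$, each line has $\mathbb E_{\mathbb P}\mu\le D$. The function $\psi$ is concave and increasing. The lottery that selects a uniform line therefore has expected cost at most $\psi(D)+2\eta\le1-e^{-D}+3\eta$. Q.E.D.

### EC.9. Proof of Proposition 2

*Proof.* For (a), take $b$ groups of $b$ factors, and $b^2$ parallel tasks. Each task independently picks one uniform factor from each group, and its duration is their sum. Thus $L=b^3$. Let $\Lambda=\{y:\sum_ny_n\le b^2-b\}$. Partition the tasks in advance into $b$ sets of size $b$, and consider the $b$ plans that each expose one set.

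For (b), use the construction in EC.8 with $D=f=\sigma=b$, and call each site a group. There are $b^6$ groups, $b^6$ plans and $b^7$ tasks, and $\tau^*=b$.

*The lottery.* In both cases there are $\nu$ groups of $b$ factors and $\nu$ designated plans, where $\nu=b$ or $\nu=b^6$. Each group is used by $b$ plans. Each plan has $b$ *routes*, which are its tasks in (a) and its chains in (b). Its cost is the largest number of delayed factors on a route.

Fix a scenario, and fix one route index for each plan. Over the random construction, the total number $X$ of delays on these routes is a sum of independent $\{0,1\}$ variables with mean $|\delta|$. By (6) and Markov's inequality,
$$X\le(2+\ln b)|\delta|+\nu\ln b+\nu+1\tag{11}$$
fails with probability at most $b^{-|\delta|-\nu}e^{-\nu-1}$. There are $b^\nu$ choices of indices, and $\sum_\delta b^{-|\delta|}=(1+1/b)^{b\nu}\le e^\nu$. Hence (11) holds for all scenarios and all choices with probability at least $1-1/e$.

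On this event, choose a longest route in each plan and divide (11) by $\nu$. Since $\mathbb E_{\mathbb P}|\delta|\le\nu$, the uniform lottery gives $\tau^{\rm mix}\le2\ln b+4$. This proves (b).

*The deterministic plans in (a).* Fix $b$ tasks and a set $A$ of at most $b^2/8$ factors. By the inequality of arithmetic and geometric means, all picks of these tasks lie in $A$ with probability at most $(|A|/b^2)^{b^2}\le8^{-b^2}$. There are at most $4^{b^2}$ choices of the tasks and of $A$. Except with probability at most $2^{-b^2}\le1/16$, every set of $b$ tasks therefore uses more than $b^2/8$ distinct factors. Since $1/e+1/16<1$, some construction has this property and also satisfies (11).

Every plan in $\Lambda$ exposes at least $b$ tasks. Take $b$ of them, and assign each factor that they use to one of these tasks that uses it. Select one of the $b$ tasks uniformly and delay its assigned factors. This distribution belongs to $\mathcal P$ and has expected cost at least $b/8$. Hence $\tau^*\ge b/8$. Q.E.D.
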